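# Minimal projections onto piecewise constant functions in the space $BV(\mathbb R^d)$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper gives lower bounds for projections from $BV(\mathbb R^d)$, $d\ge2$, onto spaces of piecewise constant functions. Such projections were used to prove that Haar thresholding is stable in $BV$, by Cohen, DeVore, Petrushev and Xu [7] in the plane and by Wojtaszczyk [13] in all dimensions. Stability was later extended to other wavelets in [4], and related averaging operators appear in [12].

Theorem 7 of [13] concerns disjoint bounded Lipschitz domains $K$ which satisfy, with a common constant $A$,
$$\mathcal H_{d-1}(\partial^*G)\le A\,\mathcal H_{d-1}(\partial^*G\cap K)\tag{1}$$
for all open $G\subset K$ of finite perimeter with $|G|\le\frac12|K|$. It says that replacing $f$ by its mean value on each $K$ is a bounded operation on $BV$. Examples in [13] show that mean values behave badly without some such assumption, but they say nothing about other projections with the same range. These can be much better. Averaging over the $N$ rectangles of one of those examples has norm at least of order $N$, while the span of the characteristic functions of *any* $N$ disjoint bounded sets of finite perimeter admits a projection of norm $O(\log N)$ (Proposition 10). One could therefore hope that a better formula would make the geometric assumption unnecessary. We show that this is not so.

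For a partition $\mathcal K$ let $\lambda(\mathcal K)$ be the infimum of the norms of all projections from $BV$ onto the corresponding piecewise constant functions. Our main result, Theorem 2, treats the tiling of $\mathbb R^d$ by the translates of a bounded set $K$ of finite perimeter along a lattice $\Lambda$. For such a tiling *averaging is a minimal projection*, and
$$\lambda(\mathcal K)=\max_{|\xi|=1}\ \frac1{2|K|}\sum_{v\in\Lambda\setminus\{0\}}\mathcal H_{d-1}\big(\partial^*K\cap\partial^*(K+v)\big)\,|\langle v,\xi\rangle| .$$
This gives exactly $\sqrt d$ for the Haar scaling spaces, and exactly $1+L/2$ for a planar wall of $L\times1$ bricks, $L\ge1$.

We also find the limits of the method of [13] for partitions of a cube.

- The supremum of $\lambda(\mathcal K)$ over partitions into at most $N\ge2$ domains satisfying (1), with $A\ge A_0(d)$, is $\min(A,\log N)$ up to factors depending on $d$ (Theorem 4).
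- There is an infinite partition into dyadic *boxes* with no bounded projection, and no Lipschitz retraction, onto the piecewise constant functions (Theorem 6). For dyadic cubes and rings averaging is always bounded [13, Corollary 12].
- The same failure occurs for a partition into Lipschitz domains which satisfy, with a common constant $A'$ and for the same sets $G$ as in (1), the relative isoperimetric inequality
$$|G|^{(d-1)/d}\le A'\,\mathcal H_{d-1}(\partial^*G\cap K).\tag{2}$$

After Proposition 4 of [13] it is asked whether $A'$ controls $A$. Snowflake domains already suggest a negative answer. Our last example shows that under (2) the conclusion of the theorem also fails, for every choice of the projection.

The proofs have two main ingredients.

1. A summation over scales, based on Hardy's inequality, which forces every bounded projection to almost reproduce some large smooth bump (Theorem 1). It needs no periodicity.
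2. Facts about graphs: Räcke's theorem [11] for the upper bound $\log N$, and the description of the diamond graphs by alternate generations of Haar functions, due to Dilworth, Kutzarova and Ostrovskii [8], for dyadic boxes.

The closest earlier lower bounds known to us concern gradients inside $L_1$, which form an uncomplemented subspace (see [9]), and their logarithmic counterparts on graphs [3], [8]. There a projection has to act on all vector fields, whereas here it acts on gradients only.

## 2 Basic facts

Throughout, $d\ge2$ and $p=d/(d-1)$. By $BV$ we mean the Banach space of real $f\in L_p(\mathbb R^d)$ with $|f|_{BV}=\int|\operatorname{grad}f|<\infty$, the length of the gradient being Euclidean. It is the completion of the space used in [13]. We write $\partial^*E$ for the reduced boundary and $\operatorname{Per}E=\mathcal H_{d-1}(\partial^*E)$. Standard facts about traces, semicontinuity and the co-area formula can be found in [2].

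A *cell* is a bounded set of positive measure and finite perimeter. A *family* $\mathcal K$ is a finite or countable set of disjoint cells. Coverings and partitions are understood up to null sets. We put
$$X(\mathcal K)=\{f\in BV: f\text{ is constant on each cell}\},$$
$$S(\mathcal K)=\{f\in X(\mathcal K): f=0\text{ outside the cells}\}.$$
The first space is the range of the projection in [13, Theorem 7]. For partitions of $\mathbb R^d$ the two spaces coincide. Let $\lambda(\mathcal K)\in[1,\infty]$ be the infimum of the norms of linear projections from $BV$ onto $S(\mathcal K)$. It is invariant under translations and dilations of $\mathcal K$.

Consider a locally finite partition of $\mathbb R^d$ into sets of finite perimeter. A finite family becomes one when we add the complement of its union. The interfaces $\partial^*K\cap\partial^*L$ are disjoint, and they carry the gradient of $f=\sum c_K\mathbf 1_K$. On such an interface this gradient equals $(c_L-c_K)\nu_L\mathcal H_{d-1}$, where $\nu_L=-\nu_K$ is the inner normal of $L$ (see [2, Section 4.4]). Hence
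$$|f|_{BV}=\sum_{\{K,L\}}w(K,L)\,|c_K-c_L|,\qquad w(K,L)=\mathcal H_{d-1}(\partial^*K\cap\partial^*L).\tag{3}$$

Dyadic cubes are half-open, and $\ell(I)$ is the side of $I$. We will use the seminorms
$$\operatorname{osc}(f,I)=\frac1{\ell(I)}\inf_{c\in\mathbb R}\int_I|f-c| .$$

**Lemma 1.** *For a dyadic cube $Q$, a point $z\in Q$ and $f\in BV$ we have*
$$\sum_{I\text{ dyadic},\ z\in I\subset Q}\operatorname{osc}(f,I)\le C(d)\int_{\operatorname{Int}Q}|\operatorname{grad}f| .$$

*Proof.* Let $g=(f-f_Q)\mathbf 1_Q$, where $f_Q$ is the mean value. The trace and Poincaré inequalities give $|g|_{BV}\le C(d)\int_{\operatorname{Int}Q}|\operatorname{grad}f|$. A cube containing $y$ and $z$ has side at least $|y-z|/\sqrt d$, so our sum is at most
$$2\sqrt d\int\frac{|g(y)|}{|y-z|}\,dy\le\frac{2\sqrt d}{d-1}\,|g|_{BV}.$$
The last step is Hardy's inequality. For smooth compactly supported $g$ it follows by integrating $|g|$ against the divergence of $(y-z)/|y-z|$. Mollification and Fatou's lemma give the general case. ∎

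**Proposition 2.** *Let $\mathcal K$ be a family.*

1. *If $\mathcal K'\subset\mathcal K$ is a partition of a convex body, then every projection onto $S(\mathcal K)$ or onto $X(\mathcal K)$ has norm at least $\lambda(\mathcal K')$.*
2. *Every Lipschitz retraction of $BV$ onto $S(\mathcal K)$ has Lipschitz constant at least $\lambda(\mathcal K)$.*

*Proof.* Multiplication by the characteristic function of a convex body has norm one on $BV$ [13, Proposition 5]. Composing it with the given projection we get a projection onto $S(\mathcal K')$. This proves 1.

Put $S=S(\mathcal K)$. By a theorem of Lindenstrauss ([10], see also [5, Chapter 7]), an $L$-Lipschitz retraction onto a closed subspace $S$ yields a linear operator into $S^{**}$, of norm at most $L$, which is the identity on $S$. Let $\iota:S\to L_p$ be the inclusion. By the Sobolev inequality and semicontinuity, the image of the closed unit ball is bounded, closed and convex, hence weakly compact. So $\iota^{-1}\iota^{**}$ is a norm one projection of $S^{**}$ onto $S$, and 2. follows. ∎

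## 3 Projections at large scales

Fix $\eta\in C_c^\infty((0,1)^d)$. For a dyadic cube $I=a+[0,R)^d$ put
$$\eta_I(x)=R\,\eta\big((x-a)/R\big),\qquad\text{so that}\quad|\eta_I|_{BV}=|I|\,|\eta|_{BV}.$$
A projection onto piecewise constant functions may send any single $\eta_I$ to zero. The next theorem shows that it cannot do this at many scales.

**Theorem 1.** *Let a dyadic cube $Q$ be covered by a family $\mathcal K$ of cells of diameter at most $D$, and suppose that $\sum_{K\subset Q}\operatorname{Per}K\le M|Q|$. Let $H$ be a number such that*
$$\sum_{z\in I\subset Q,\ \ell(I)\ge1}\operatorname{osc}(h,I)\le H|h|_{BV}\qquad\text{for all }z\in Q,\ h\in S(\mathcal K).\tag{4}$$
*Then every bounded projection $T$ of $BV$ onto $S(\mathcal K)$ satisfies*
$$\sum_{I\subset Q,\ \ell(I)\ge R_0}\operatorname{osc}(T\eta_I-\eta_I,I)\le C\big(1+HM\|T\|\big)|Q| .\tag{5}$$
*The sums run over dyadic cubes, and $R_0,C$ depend only on $d$, $D$ and $\eta$.*

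By Lemma 1 one can always take $H=C(d)$. In Section 6 a much smaller $H$ will be available.

*Proof.* Choose $R_0\ge1$ so that, for $\ell(I)\ge R_0$, the support of $\eta_I$ lies at distance greater than $D$ from the complement of $I$. Then $\eta_I$ vanishes on every cell not contained in $I$. Pick a point $x_K$ in each cell and put
$$b_{K,i}(x)=(x-x_K)_i\,\mathbf 1_K(x),\qquad i=1,\dots,d.$$
The point of the proof is that these functions do not depend on $I$. Taylor's formula on each cell gives
$$\eta_I=s_I+\sum_{K\subset I}\sum_{i=1}^d\partial_i\eta_I(x_K)\,b_{K,i}+r_I,\tag{6}$$
where
$$s_I=\sum_{K\subset I}\eta_I(x_K)\mathbf 1_K,\qquad r_I=\sum_{K\subset I}\rho_{I,K}\mathbf 1_K .$$
Here $\rho_{I,K}$ is smooth and $|\rho_{I,K}|+|\operatorname{grad}\rho_{I,K}|\le C/\ell(I)$ on $\overline K$.

The divergence theorem applied to $x-x_K$ shows that $|K|\le D\operatorname{Per}K$. So the product rule gives
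$$|b_{K,i}|_{BV}\le2D\operatorname{Per}K,\qquad|r_I|_{BV}\le\frac C{\ell(I)}\sum_{K\subset I}\operatorname{Per}K .\tag{7}$$
All series in (6) converge absolutely in $BV$, and $Ts_I=s_I$. Therefore
$$T\eta_I-\eta_I=(s_I-\eta_I)+\sum_{K\subset I}\sum_{i=1}^d\partial_i\eta_I(x_K)\,Tb_{K,i}+Tr_I .$$
We estimate the contributions of the three terms to (5).

Since $|s_I-\eta_I|\le C$, we have $\operatorname{osc}(s_I-\eta_I,I)\le C|I|/\ell(I)$. The sum over $I$ is at most $C|Q|$.

In the second term we use $|\partial_i\eta_I|\le C$, change the order of summation, and apply (4) to $Tb_{K,i}\in S(\mathcal K)$ at the point $x_K$. By (7) the contribution is at most
$$C\sum_{K\subset Q}\sum_{i=1}^d\ \sum_{x_K\in I\subset Q,\ \ell(I)\ge1}\operatorname{osc}(Tb_{K,i},I)\le CH\|T\|\sum_{K\subset Q}\operatorname{Per}K .$$

For the third term, (4) and (7) give
$$\operatorname{osc}(Tr_I,I)\le\frac{CH\|T\|}{\ell(I)}\sum_{K\subset I}\operatorname{Per}K.$$
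Summing first over cubes of one size and then over the sizes, we obtain at most $CH\|T\|M|Q|$. ∎

Suppose that $\ell(Q)=4^n$ and $2^n\ge R_0$. The dyadic subcubes of $Q$ with side greater than $2^n$ have total volume $n|Q|$. By (5) one of them satisfies
$$\operatorname{osc}(T\eta_I-\eta_I,I)\le C\,\frac{1+HM\|T\|}{n}\,|I| .\tag{8}$$

**Corollary 3.** *There are $c>0$ and $n_0$, depending only on $d$ and $D$, such that under the assumptions of Theorem 1 with $\ell(Q)=4^n$ and $n\ge n_0$,*
$$\lambda(\mathcal K)\ge\frac cH\min\Big(1,\frac nM\Big).$$

*Proof.* Fix $\eta$ with $|\eta|_{BV}=1$. Then $\operatorname{osc}(\eta_I,I)=c_0|I|$ with $c_0>0$, while (4) gives $\operatorname{osc}(T\eta_I,I)\le H\|T\|\,|I|$. So (8) implies
$$c_0\le H\|T\|+C(1+HM\|T\|)/n.$$
It remains to take $n_0$ so large that $2^{n_0}\ge R_0$ and $C/n_0\le c_0/2$. ∎

Call a partition of $\mathbb R^d$ *uniform* if its cells have bounded diameters and, for some $M$, we have $\sum_{K\subset Q}\operatorname{Per}K\le M|Q|$ for all sufficiently large cubes $Q$.

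**Corollary 4.** *Let $\mathcal K$ be a uniform partition of $\mathbb R^d$, let $T$ be a bounded projection onto $S(\mathcal K)$, and let $\eta\in C_c^\infty((0,1)^d)$. There are $h_n\in S(\mathcal K)$, $a_n\in\mathbb R^d$, $c_n\in\mathbb R$ and $R_n\to\infty$ such that the functions $g_n(x)=R_n^{-1}h_n(a_n+R_nx)-c_n$ satisfy*
$$g_n\to\eta\ \text{ in }L_1((0,1)^d),\qquad\int_{\mathbb R^d}|\operatorname{grad}g_n|=R_n^{-d}|h_n|_{BV}\le\|T\|\,|\eta|_{BV}.$$

*Proof.* Apply (8) with $H=C(d)$ and $Q=[0,4^n)^d$. If $I=a_n+[0,R_n)^d$ is the resulting cube, take $h_n=T\eta_I$. ∎

This gives a necessary geometric condition for the existence of a good projection. Let $\gamma_d$ be the value of $\operatorname{Per}B/|B|^{1/p}$ for a ball $B$.

**Corollary 5.** *For every uniform partition of $\mathbb R^d$,*
$$\lambda(\mathcal K)\ge\liminf_{|E|\to\infty}\frac{\operatorname{Per}E}{\gamma_d|E|^{1/p}},$$
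*where $E$ runs over the unions of cells which have finite measure.*

*Proof.* Let $\theta>0$ be smaller than the right hand side. Take a nonzero radially decreasing $\eta\ge0$ whose support has measure at most $\frac12$, and let $g_n$ be given by Corollary 4.

For all but countably many $t\in(0,\max\eta)$ and for every $n$, either $\{g_n>t\}$ or its complement has finite measure. Both sets are rescaled unions of cells, and the lower limits of their measures are at least $|\{\eta>t\}|$. Since $R_n\to\infty$ and $\{\eta>t\}$ is a ball,
$$\liminf_n\operatorname{Per}\{g_n>t\}\ge\theta\gamma_d|\{\eta>t\}|^{1/p}=\theta\operatorname{Per}\{\eta>t\}.$$
The co-area formula and Fatou's lemma give $\|T\|\ge\theta$. ∎

## 4 Lattice tilings

Let $\Lambda$ be a lattice and let $K$ be a cell such that $\mathcal K=\{K+u:u\in\Lambda\}$ is a partition of $\mathbb R^d$. This partition is uniform. For $v\in\Lambda\setminus\{0\}$ put $\sigma_v=w(K,K+v)/(2|K|)$. Only finitely many of these numbers are nonzero. Define
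$$\varphi(\xi)=\sum_v\sigma_v|\langle v,\xi\rangle| .$$
Functions of this form are familiar as surface energies of lattice systems, cf. [1].

**Theorem 2.** *For every such tiling the averaging projection $P$ has the least norm among all projections of $BV$ onto $S(\mathcal K)$, and*
$$\lambda(\mathcal K)=\|P\|=\max_{|\xi|=1}\varphi(\xi).$$
*No Lipschitz retraction onto $S(\mathcal K)$ has a smaller constant.*

*Proof.* Write $\Delta_vf=f(\cdot+v)-f$. If $h=\sum c_u\mathbf 1_{K+u}$, then $\|\Delta_vh\|_1=|K|\sum_u|c_{u+v}-c_u|$. So (3) becomes
$$|h|_{BV}=\sum_v\sigma_v\|\Delta_vh\|_1 .\tag{9}$$
The operator $P$ commutes with $\Delta_v$ and is a contraction on $L_1$ and on $L_p$. Hence
$$|Pf|_{BV}\le\sum_v\sigma_v\|\Delta_vf\|_1\le\sum_v\sigma_v\int|\langle v,\operatorname{grad}f\rangle|\le\max_{|\xi|=1}\varphi(\xi)\,|f|_{BV}.$$

Now let $T$ be any bounded projection onto $S(\mathcal K)$. Fix $\eta$ and apply Corollary 4. The functions
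$$(\Delta_vh_n)(a_n+R_nx)=R_n\big(g_n(x+v/R_n)-g_n(x)\big)$$
converge to $\langle v,\operatorname{grad}\eta\rangle$ as distributions on $(0,1)^d$. Consequently
$$\int|\langle v,\operatorname{grad}\eta\rangle|\le\liminf_nR_n^{-d}\|\Delta_vh_n\|_1.$$
We multiply by $\sigma_v$, sum over $v$ and use (9) to get
$$\int\varphi(\operatorname{grad}\eta)\le\liminf_nR_n^{-d}|h_n|_{BV}\le\|T\|\int|\operatorname{grad}\eta| .\tag{10}$$
Let $\xi$ be a unit vector and $0\ne\chi\in C_c^\infty((0,1)^d)$. For $\eta(x)=t^{-1}\chi(x)\sin(t\langle\xi,x\rangle)$ we have
$$\operatorname{grad}\eta=\chi(x)\cos(t\langle\xi,x\rangle)\,\xi+O(1/t).$$
Letting $t\to\infty$ in (10) we obtain $\varphi(\xi)\le\|T\|$. The last assertion follows from Proposition 2. ∎

REMARK: The formula is easy to evaluate.

1. For the grid of cubes $\varphi(\xi)=\sum|\xi_i|$, so $\lambda=\sqrt d$. The value is the same for the grid of boxes with any fixed side lengths.
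2. Let $K=(0,L)\times(0,1)^{d-1}$ with $L\ge1$, and let $\Lambda$ be generated by $Le_1$, $\frac L2e_1+e_2$ and $e_3,\dots,e_d$. This is a brick wall. Here
$$\varphi(\xi)=|\xi_1|+\max\big(|\xi_2|,\tfrac L2|\xi_1|\big)+\sum_{i\ge3}|\xi_i|,\qquad\lambda=\sqrt{(1+L/2)^2+d-2}.$$
So merely shifting the rows changes the best norm from $\sqrt d$ to a quantity of order $L$.
3. For regular hexagons in the plane $\lambda=4/3$.

## 5 Geometric conditions

We now construct cells which have large perimeter in all directions and satisfy (2) with a fixed constant. That John domains satisfy (2) is well known [6]. We include the covering argument because we also need the constant in (1).

**Lemma 6.** *Let $K$ be a bounded open set with Lipschitz boundary, let $B_*\subset K$ be a ball, and let $0<a\le1\le m$. Assume the following.*

1. *For each $x\in\overline K$ there is a continuous family of balls $B_t=B(z_t,r_t)\subset K$, $0<t\le1$, with $B_1=B_*$, $\lim_{t\to0}r_t=0$ and $|z_t-x|\le r_t/a$.*
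2. *$\mathcal H_{d-1}(\partial K\cap B(x,r))\le mr^{d-1}$ for all $x$ and $r$.*

*Then $K$ satisfies (2) with $A'=C(a,d)$ and (1) with $A=C(a,d)\,m$.*

*Proof.* Take $G\subset K$ of finite perimeter with $|G|\le\frac12|K|$, and let $\mu$ be $\mathcal H_{d-1}$ restricted to $\partial^*G\cap K$. Let $E$ be one of the sets $G$, $K\setminus G$ which occupies at most half of $B_*$. Let $Z$ be the set of points of $\overline K$ at which $K\setminus E$ has density zero. It contains almost all of $E$. It also contains $\partial^*E\cap\partial^*K$, because both $E$ and $K$ have density $\frac12$ there.

For $x\in Z$ the ratio $|E\cap B_t|/|B_t|$ tends to $1$ as $t\to0$, so it equals $\frac12$ for some $t$. Put $\rho_x=2r_t/a$. The relative isoperimetric inequality in $B_t\subset B(x,\rho_x)$ gives $\mu(B(x,\rho_x))\ge c\rho_x^{d-1}$. By Vitali's lemma we can select disjoint balls $B(x_j,\rho_j)$ of this kind whose fivefold dilates cover $Z$. Then $\sum\rho_j^{d-1}\le C\mu(K)$, so
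$$|E|\le C\sum\rho_j^d\le C\mu(K)^p,\qquad\mathcal H_{d-1}(\partial^*E\cap\partial K)\le Cm\,\mu(K).$$
Since $|G|\le|E|$, the first estimate gives (2). If $E=G$, the second gives (1).

If $E=K\setminus G$, then $|E|\ge\frac12|B_*|$, and so $\mu(K)\ge cr_1^{d-1}$. As $\overline K\subset B(z_1,2r_1/a)$, we get $\mathcal H_{d-1}(\partial K)\le Cm\,\mu(K)$. Thus (1) holds in this case too. ∎

Fix an integer $m\ge1$ and let $J_*=[\frac13,\frac23]^{d-1}$. For $k=3,\dots,m+2$, split $J_*$ into triadic cubes of side $3^{1-k}$, and let $Z_k$ be the union of their closed central subcubes of side $3^{-k}$. Put
$$g=\sum_{k=3}^{m+2}3^{-k}\mathbf 1_{Z_k}.$$
Then $0\le g<\frac1{18}$, and the sets $\partial Z_k$ are pairwise disjoint. Inside a triadic cube of side $3^{-k}$ the oscillation of $g$ is less than $\frac123^{-k}$.

Let $F$ be a face of the grid of unit cubes, perpendicular to $e_i$. Use coordinates $(x',y)$ in which $F=[0,1]^{d-1}\times\{0\}$ and $y$ increases along $e_i$. The *knob* of $F$ is the set $\{0<y<g(x')\}$. It lies in the box $B_F=J_*\times[0,\frac1{18}]$, and these boxes are disjoint for different faces.

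Start with the partition of $Q=[0,4^n)^d$ into unit cubes. For every face $F$ not contained in $\partial Q$, transfer the knob from the cube above $F$ to the cube below it. We take the resulting polyhedra to be the interiors of their closures, and we denote the new partition by $\mathcal K_{m,n}$.

Each $Z_k$ consists of $3^{(k-2)(d-1)}$ cubes. Each of them adds to the interface $2(d-1)$ walls of area $3^{-k(d-1)}$. So neighbouring cells have contact area
$$w=1+2(d-1)9^{1-d}m .\tag{11}$$

**Proposition 7.** *The cells of $\mathcal K_{m,n}$ are Lipschitz domains of diameter at most $2\sqrt d$. They satisfy (2) with $A'=C(d)$ and (1) with $A=C(d)\,m$.*

*Proof.* Let $K$ be a cell. Since the sets $\partial Z_k$ are disjoint, near each boundary point $K$ agrees with a set which is invariant under translations by some orthant. Hence its boundary is Lipschitz.

We check assumption 2 of Lemma 6. The part of an interface parallel to $F$ projects injectively onto $F$. For $r\ge3^{-k}$ a ball of radius $r$ meets at most $C(3^kr)^{d-1}$ walls of generation $k$, and for $r<3^{-k}$ it meets at most $C$ of them. So each of the $m$ generations contributes at most $Cr^{d-1}$.

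To check assumption 1, let $K_0\subset K$ be the original open unit cube with the boxes $B_F$ of its $d$ lower faces removed. This is a Lipschitz domain independent of $m$. By the cone property and connectedness, it satisfies assumption 1 with some $B_*$ and some $a=a(d)$.

Any point $x=(x',y)$ of $\overline K\setminus\overline{K_0}$ lies in some $B_F$. Suppose that $F$ is an upper face. Choose closed triadic cubes $J_*=J_1\supset J_2\supset\cdots$ containing $x'$, with $J_k$ of side $3^{-k}$, such that $g\ge y$ inside $J_k$ for large $k$. By the oscillation bound, the boxes
$$U_k=\operatorname{Int}J_k\times\big(y-3^{1-k},\ y-\tfrac123^{-k}\big),\qquad k\ge2,$$
are contained in $K$. Moreover $U_k\subset B(x,C3^{-k})$, and $U_k\cap U_{k+1}$ contains a ball of radius $\frac123^{-k-1}$.

We join consecutive balls by interpolating centres and radii linearly. By convexity of the $U_k$ all these balls lie in $K$. The largest one has radius $\frac1{54}$ and lies in $U_2\subset K_0$. It can be moved to $B_*$ inside $K_0$ through balls of radius at least $c(d)$.

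For a lower face we use $U_k=\operatorname{Int}J_k\times(y+\frac123^{-k},\,y+3^{1-k})$ in the same way, with $g=0$ if $F\subset\partial Q$. So assumption 1 holds with $a=a(d)$. It also shows that $K$ is connected. Lemma 6 completes the proof. ∎

## 6 Partitions of a cube

**Proposition 8.** *For all $m,n\ge1$ we have $\lambda(\mathcal K_{m,n})\ge c(d)\min(m,n)$.*

*Proof.* Let $h\in S(\mathcal K_{m,n})$, and let $\tilde h$ take the same values on the original unit cubes. Let $V$ be the sum of $|c_K-c_L|$ over pairs of neighbouring cells, where $c_K$ is the value of $h$ on $K$. Then
$$\int_{\operatorname{Int}Q}|\operatorname{grad}\tilde h|=V,\qquad\|h-\tilde h\|_1\le V,\qquad wV\le|h|_{BV}.$$
The second relation holds because the two functions differ only on the knobs, and the third follows from (3). Lemma 1, applied to $\tilde h$, gives
$$\sum_{z\in I\subset Q,\ \ell(I)\ge1}\operatorname{osc}(h,I)\le C(d)V+2\|h-\tilde h\|_1\le\frac{C(d)+2}{w}\,|h|_{BV}.$$
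So (4) holds with $H=C/w$, and we may take $M=2dw$. For $n\ge n_0$, Corollary 3 gives $\lambda\ge c\min(w,n)$, and $w\ge c(d)m$ by (11). For $n<n_0$ it is enough to recall that $\lambda\ge1$. ∎

We turn to the matching upper bounds. In the first one, mean values over cells are replaced by mean values of traces, a device also used in [12].

**Proposition 9.** *If the cells of $\mathcal K$ are Lipschitz domains satisfying (1), then there is a projection onto $X(\mathcal K)$ of norm at most $1+2A$.*

*Proof.* Let $f\in BV(K)$ be smooth in $K$, and let $a$ be its median. For $t>0$ the subsets $\{f>a+t\}$ and $\{f<a-t\}$ of $K$ are open and have measure at most $\frac12|K|$. The co-area formula and (1) give
$$|(f-a)\mathbf 1_K|_{BV}\le A\int_K|\operatorname{grad}f| .$$
By smooth approximation and semicontinuity, this holds with a suitable $a$ for every $f\in BV(K)$.

Let $m_K(f)$ be the mean over $\partial K$ of the inner trace of $f$. Then $|m_K(f)-a|\operatorname{Per}K\le|(f-a)\mathbf 1_K|_{BV}$, so
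$$|(f-m_K(f))\mathbf 1_K|_{BV}\le2A\int_K|\operatorname{grad}f|.$$
Thus $f\mapsto f-\sum_K(f-m_K(f))\mathbf 1_K$ is the required projection. ∎

For the second bound we quote a result on graphs. Consider a finite connected graph with edge weights $w(e)>0$. A *decomposition tree* is a finite tree $\tau$ whose leaves are the vertices of the graph, together with the following data. Each node of $\tau$ is mapped to a vertex, and each leaf to itself. Each edge $t$ of $\tau$ is mapped to a path $\pi(t)$ of the graph joining the images of its ends. Let $\operatorname{cap}(t)$ be the total weight of the edges of the graph whose ends are separated in $\tau$ by $t$, and put
$$\operatorname{load}_\tau(e)=\sum_{t:\ e\in\pi(t)}\operatorname{cap}(t).$$

**Theorem 3** (Räcke [11]). *Every connected weighted graph with $k\ge2$ vertices has a finitely supported probability distribution on decomposition trees such that $\mathbb E\operatorname{load}_\tau(e)\le C\,w(e)\log k$ for all edges $e$. The constant $C$ is absolute.*

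**Proposition 10.** *Every family of $N$ cells satisfies $\lambda(\mathcal K)\le C\log(N+1)$, with an absolute constant $C$.*

*Proof.* Let $K_1,\dots,K_N$ be the cells and $K_0$ the complement of their union. Join $i$ and $j$ when $w_{ij}=w(K_i,K_j)>0$. This graph is connected, since otherwise (3) would give a bounded set of positive measure and zero perimeter. For $f\in BV$ and an oriented edge $(i,j)$ put
$$\omega_f(i,j)=\frac1{w_{ij}}\int_{\partial^*K_i\cap\partial^*K_j}\langle\nu_{K_j},\operatorname{grad}f\rangle .$$
Then $\omega_f$ is antisymmetric and $\sum_ew(e)|\omega_f(e)|\le|f|_{BV}$. If $f=\sum_{j\ge1}c_j\mathbf 1_{K_j}$ and $c_0=0$, then $\omega_f(i,j)=c_j-c_i$.

Given a decomposition tree $\tau$, the path in $\tau$ from the leaf $0$ to the leaf $j$ is mapped to a walk in the graph. Let $c_j^\tau(f)$ be the sum of $\omega_f$ along this walk. Then $T_\tau f=\sum_{j\ge1}c_j^\tau(f)\mathbf 1_{K_j}$ is a projection onto $S(\mathcal K)$. The difference $c_j^\tau(f)-c_i^\tau(f)$ involves only the tree edges which separate $i$ from $j$. So by (3)
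$$|T_\tau f|_{BV}\le\sum_t\operatorname{cap}(t)\sum_{e\in\pi(t)}|\omega_f(e)|=\sum_e\operatorname{load}_\tau(e)\,|\omega_f(e)| .$$
By Theorem 3 the projection $\mathbb E\,T_\tau$ has norm at most $C\log(N+1)$. ∎

Let $\lambda_d(A,N)$ be the supremum of $\lambda(\mathcal K)$ over all partitions of a cube in $\mathbb R^d$ into at most $N$ Lipschitz domains satisfying (1) with constant $A$.

**Theorem 4.** *There are $A_0(d)\ge1$, $c(d)>0$ and an absolute constant $C$ such that for all $A\ge A_0(d)$ and $N\ge2$,*
$$c(d)\min(A,\log N)\le\lambda_d(A,N)\le C\min(A,\log N).$$
*The lower bound remains true if the cells are also required to satisfy (2) with $A'=A_0(d)$.*

*Proof.* The upper bound follows from Propositions 9, 2 and 10. Let $A_0$ be at least the constant in Proposition 7, and so large that the cube itself satisfies (1) and (2) with it. Put $m=\lfloor A/A_0\rfloor$, and let $n$ be the largest integer with $4^{nd}\le N$. If $n\ge1$, use $\mathcal K_{m,n}$ and Proposition 8. If $n=0$, use the partition with one cell. ∎

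In particular $A'$ does not control $A$. The cells of all the partitions $\mathcal K_{m,m}$ satisfy (2) with one constant, while by Propositions 2, 8 and 9 their common constant in (1) grows at least linearly in $m$.

## 7 Dyadic boxes and uncomplemented subspaces

A *dyadic box* is a product of dyadic intervals, not necessarily of equal lengths. We show that such boxes already attain the order in Proposition 10. The contact graph of our partition is essentially a diamond graph, and its link with Haar functions is taken from [8].

**Theorem 5.** *If $2^n\ge d$, there is a partition $\mathcal K$ of the unit cube in $\mathbb R^d$ into at most $2\cdot8^n$ dyadic boxes with $\lambda(\mathcal K)\ge n/8$.*

*Proof.* Cut the cube perpendicularly to $e_d$ into $8^n$ rows of thickness $8^{-n}$. For $1\le i<2^n$, write $i2^{-n}$ in lowest terms with denominator $2^{l(i)}$. Cut the $i$-th row perpendicularly to $e_1$ into $2^{l(i)}$ equal boxes, and leave the other rows whole. Let $\mathcal K'$ consist of the boxes in the first $2^n-1$ rows. Their number is $\sum_{l=1}^n2^{2l-1}<4^n$. By Proposition 2 it is enough to estimate the norm of a projection $T$ onto $S(\mathcal K')$.

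Let $\mathcal F\supset S(\mathcal K')$ be the space of functions $f$ which vanish outside these rows and equal $f_i(x_1)$ on the $i$-th one, where $f_i$ is constant on dyadic intervals of length $2^{-n}$. Put $f_0=f_{2^n}=0$, and define a function on the unit square by
$$\Phi f(x,t)=2^n\big(f_i(x)-f_{i-1}(x)\big)\qquad\text{for }(i-1)2^{-n}\le t<i2^{-n}.$$
The variation of $f$ in the direction $e_d$ equals $\|\Phi f\|_1$. Since $\|f_i\|_1\le\frac12\|\Phi f\|_1$, the variation in the other directions is at most
$$8^{-n}\big(2^{n+1}+2(d-2)\big)\sum_i\|f_i\|_1\le4^{-n}(2^n+d-2)\|\Phi f\|_1\le\|\Phi f\|_1 .$$
Hence
$$\|\Phi f\|_1\le|f|_{BV}\le2\|\Phi f\|_1 .\tag{12}$$

Let $\mathcal V\subset L_1([0,1]^2)$ be the space of functions constant on dyadic squares of side $2^{-n}$. The operator $\Pi_0u=u-\int_0^1u(\cdot,t)\,dt$ projects $\mathcal V$ onto $\Phi\mathcal F$ and has norm at most $2$. So $\Pi=\Phi T\Phi^{-1}\Pi_0$ projects $\mathcal V$ onto $\mathcal Z=\Phi S(\mathcal K')$, and (12) gives $\|\Pi\|\le4\|T\|$.

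Now bisect the square $2n$ times, halving all rectangles in $x$ at odd steps and in $t$ at even steps. Let $D_j$ be the orthogonal projection onto the span of the $2^{j-1}$ Haar functions of step $j$. For $j=2l$ these are the functions $\mathbf 1_I(x)h_J(t)$, where $|I|=2^{-l}$, $|J|=2^{1-l}$ and $h_J$ is the Haar function of $J$.

The preimage of such a function under $\Phi$ is a multiple of $\mathbf 1_I$ on each row. It vanishes on the $i$-th row unless $i2^{-n}$ is interior to $J$, and in that case $l(i)\ge l$. So the preimage belongs to $S(\mathcal K')$. Comparing dimensions, we see that $\mathcal Z$ is exactly the range of $\sum_{l=1}^nD_{2l}$. Thus $\Pi D_j=D_j$ for even $j$, and $D_j\Pi=0$ for odd $j$. For
$$B=\sum_{j=1}^{2n}(-1)^j2^{1-j}D_j$$
we obtain $\operatorname{tr}(\Pi B)=n$.

The integral kernel of $B$, at two points first separated at step $s$, equals $\sum_{1\le j<s}(-1)^j-(-1)^s$, which is $1$ or $-2$. It vanishes at two points which are never separated. The integral of the absolute value of the kernel of $\Pi$ is at most $\|\Pi\|$. Therefore
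$$n=\operatorname{tr}(\Pi B)\le2\|\Pi\|\le8\|T\|.\qquad∎$$

**Theorem 6.** *For every $d\ge2$ there are countable partitions $\mathcal K$ of the unit cube of each of the following two kinds:*

1. *all cells are dyadic boxes;*
2. *all cells are Lipschitz domains satisfying (2) with a constant depending only on $d$,*

*for which neither $S(\mathcal K)$ nor $X(\mathcal K)$ is complemented in $BV$, and $S(\mathcal K)$ is not a Lipschitz retract of $BV$.*

*Proof.* Split the unit cube into infinitely many dyadic cubes $Q_1,Q_2,\dots$. In the first case, place in $Q_k$ a rescaled copy of the partition from Theorem 5 with $n=k+d$. In the second case, place there a rescaled copy of $\mathcal K_{k,k}$; condition (2) is invariant under dilations. By Proposition 2, together with Theorem 5 or Proposition 8, any of the projections or retractions in question would have constant at least $c(d)k$ for every $k$. ∎
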